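# A Note on the Cost of Monotonicity and Convexity in Smooth Fuzzy Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Economic and technological models often have to be monotone or convex. With one input, these restrictions can be imposed without lowering the order of approximation. This paper shows that the same is not true in several variables. For targets of Hölder smoothness $s$ on a cube in $\mathbb R^N$, additive fuzzy systems with $m$ consequent parameters attain the uniform error $O(m^{-s/N})$. We prove that, for every $s>2$ and all sufficiently large $N$, monotone (convex) additive systems miss this order by a power of $m$ in the worst case over monotone (convex) targets. This holds for any continuous antecedents chosen independently of the target, and indeed for every $m$-dimensional linear space of continuous functions. The threshold is exact: for $1<s\le2$, at most a logarithm is lost. As first $N$ and then $s$ grow, the loss tends to one derivative for monotonicity and two for convexity, the largest values possible. For polynomials, uniform splines and regular fuzzy partitions, a power is already lost with three inputs if $s>4$, and with eight if $s>2$. In contrast, max-combined systems on a fixed grid impose monotonicity with no loss.

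**Index Terms**—Convexity, fuzzy systems, monotonicity, shape-preserving approximation, widths.

## I. INTRODUCTION

Fuzzy systems can approximate smooth mappings together with their derivatives, as shown by Kreinovich et al. [10] and by Landajo, Río and Pérez [11]. One motivation in [11] comes from economics. A fitted production or cost function should have the monotonicity and curvature that theory prescribes, and it is suggested there that a rule base is a convenient place to impose them. Conditions for a fuzzy system to be monotone have since been found (e.g., [18], [13]). Curvature restrictions have also long been imposed on series estimators [5]. These methods raise the question of how much accuracy must be given up.

With one input, no order of accuracy is lost. DeVore [3] proved that a monotone function of smoothness $s$ is approximated by monotone polynomials of degree $\nu$ with the unrestricted order $\nu^{-s}$, for every $s$. The same holds for convexity (see [9]). Konovalov and Leviatan [8] did find losses valid for all linear spaces on an interval, but for sign restrictions on derivatives of higher order. Theirs is the closest precedent for our lower bounds.

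Much less is available for several inputs. The positive results known to us concern low orders of smoothness [14], [7]. The negative ones concern particular low-degree finite element spaces [2], [17]. There is always an obvious repair: approximate the derivatives, and then add a small increasing or convex term. It loses one order for monotonicity and two for convexity. The univariate theory suggests that a better construction should recover these orders.

In this paper we show that, in general, no such construction exists, and that for large $s$ the obvious repair is nearly optimal. In particular, DeVore's theorem and its convex analogue fail for polynomials in three variables. With sufficiently many inputs, the failure affects every linear model and every $s>2$. Hence it cannot be avoided by another fixed choice of membership functions, conjunction or overlap.

Section II introduces the notation. Section III states the results, and Section IV discusses two applications. Section V lists what remains open. All proofs are in the Appendix.

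## II. BASIC NOTIONS

Let $K=[-1,1]^N$, and let $\|\cdot\|$ be the uniform norm on $K$. Fix $s>1$ and put $r=\lceil s\rceil-1$. The norm $\|f\|_s$ is the largest of the numbers $\|D^\alpha f\|$, $|\alpha|\le r$, and of the Hölder constants, with exponent $s-r$, of the derivatives of order $r$.

Let $S_1$ be the set of continuous functions on $K$ that are nondecreasing in each variable. Let $S_2$ be the set of continuous convex functions on $K$. Throughout, $q\in\{1,2\}$. The targets and the restricted error of a class $\mathcal G$ are
$$F_q^s=\{f\in S_q:\|f\|_s\le1\},\qquad E_q(f,\mathcal G)=\inf_{A\in\mathcal G\cap S_q}\|f-A\|.$$

An additive fuzzy system has the form
$$A(X)=\frac{\sum_j w_j(X)B_j(X)}{\sum_jw_j(X)}.\tag{1}$$
The firing strengths $w_j\ge0$ are continuous and have positive sum. The consequents $B_j$ are constants or, in Takagi–Sugeno systems, polynomials. If the antecedents are fixed and the consequents have $m$ coefficients in all, then $A$ ranges over a linear space of dimension at most $m$. Its worst restricted error is therefore at least the *shape-preserving width*
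$$W_q(m)=\inf_{V}\ \sup_{f\in F^s_q}E_q(f,V),$$
where $V$ runs over all linear subspaces of $C(K)$ of dimension at most $m$. Without shape restrictions, the corresponding width has the classical order $m^{-s/N}$ [12].

We also consider classes that need not be linear. Let $H=1/\nu$, $\nu=1,2,\dots$. A family of classes $\mathcal G_H\subset C(K)$ has *resolution $H$* if there are constants $\beta$ and $C_\alpha$ such that every $A\in\mathcal G_H$ satisfies
$$|D^\alpha A(X)|\le C_\alpha H^{-\beta-|\alpha|}\quad\text{for all }\alpha\tag{2}$$
at all points of $[-\frac12,\frac12]^N$ outside the hyperplanes $x_i\in H\mathbb Z$. The following are examples.

1. Polynomials of degree at most $\nu$ in each variable, with $\|A\|\le2$ (by Bernstein's inequality).
2. Tensor-product splines of fixed degree with knots in $H\mathbb Z$, with $\|A\|\le 2$ (by Markov's inequality).
3. Systems (1) with $w_j(X)=\prod_iT((x_i-\mu_{ij})/\sigma_{ij})$, where $T$ is a fixed compactly supported $C^\infty$ function. The centers and the widths $\sigma_{ij}\ge H$ may be tuned freely. The number of active rules must be uniformly bounded, and $\sum_jw_j$ uniformly bounded away from zero. The consequents have bounded degree and coefficients $O(H^{-\beta})$.
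4. Gaussian systems on a uniform grid, with spacing and width $H$, and with consequents as in 3.

The bound $\|A\|\le2$ in the first two examples only excludes approximants whose error exceeds one.

The letters $c,C$ denote positive constants that do not depend on the scale parameters or on $m$.

## III. MAIN RESULTS

### A. Attainable Orders

We first record the upper bounds, which use standard methods.

**Proposition 1:** Let $N\ge1$ and $f\in F_q^s$.

1. Let $s>2$. Takagi–Sugeno systems on a uniform grid, with $m\asymp H^{-N}$ coefficients, attain $\|D^\alpha(f-A)\|\le CH^{s-|\alpha|}$ for $|\alpha|\le r$. Under the restriction $A\in S_q$, they attain $\|f-A\|\le CH^{s-q}$.
2. Let $1<s\le2$. Polynomials in $S_q$ of degree at most $\nu$, $\nu\ge2$, attain the error $C\nu^{-s}$ if $q=1$, and $C\nu^{-s}\log\nu$ if $q=2$.

**Proof:** See Appendix.

### B. Regular Partitions, Polynomials and Splines

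For $d\in\{2,4\}$ and $s>d$, define
$$\kappa_d=\min\Big\{\frac{s-d}{3},\ \frac{q(s-1)}{s-1+q}\Big\}>0.\tag{3}$$
For $s\ge10$, both numbers equal $q-q^2/(s-1+q)$.

**Theorem 1:** Let $\mathcal G_H$ have resolution $H$. Assume one of the following:

- (a) $N\ge3$, $s>4$ and $\gamma>s-\kappa_4$;
- (b) $s>2$, $k$ is an integer with $s<k\le N-3$, and $\gamma>s-\kappa_2(1-s/k)$.

Then there is a single function $f\in F_q^s$ such that
$$E_q(f,\mathcal G_H)\ge H^{\gamma}\quad\text{for infinitely many }H.$$

**Proof:** See Appendix.

In both cases we may take $\gamma<s$. Thus the shape-preserving Jackson estimate fails even if its constant may depend on $f$. For $N\ge8$ it fails for every $s>2$, since $k=5$ is admissible in (b) when $s\le4$.

For $N\ge3$ and $s\ge10$, the best exponent of the grid systems of Proposition 1 is confined to
$$\Big[s-1,\ s-1+\frac1s\Big]\ \text{ under monotonicity},\qquad \Big[s-2,\ s-2+\frac4{s+1}\Big]\ \text{ under convexity}.$$

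### C. Arbitrary Antecedents

The next result requires no smoothness, locality or product structure of the antecedents, and no bound on the consequents.

**Theorem 2:** The following bounds hold for all $m\ge1$.

- (a) If $s>4$, $N>3+2\kappa_4$ and $\gamma>s-\kappa_4$, then
$$W_q(m)\ge c\,m^{-\gamma/(N-3-2\kappa_4)}.$$
- (b) If $s>2$ and $k$ is an integer with $s<k<N-3-2\kappa_2$, then
$$W_q(m)\ge c\,m^{-[s-\kappa_2(1-s/k)]/(N-k-3-2\kappa_2)}.$$

**Proof:** See Appendix.

These bounds exceed $m^{-s/N}$ by a power of $m$ once $N$ is large. For $s=7$, part (a) gives this for $N\ge39$ under monotonicity and for $N\ge36$ under convexity. To summarize, define the number of derivatives lost by
$$\Delta_q(s,N)=s+N\limsup_{m\to\infty}\frac{\log W_q(m)}{\log m}.$$

**Corollary:** If $1<s\le2$, then $\Delta_q(s,N)\le0$ for every $N$. If $s>2$, then
$$0<\kappa_2\le\liminf_{N\to\infty}\Delta_q(s,N)\le\sup_N\Delta_q(s,N)\le q.$$
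Moreover, $\kappa_2\to q$ as $s\to\infty$.

This follows from Proposition 1 and from Theorem 2(b) with $k=\lfloor\sqrt N\rfloor$.

### D. Nonadditive Systems

For monotonicity, the loss disappears if rules are combined by the maximum. Let $\Sigma$ be a continuous nondecreasing function, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $\mu\in H\mathbb Z^N\cap K$, put
$$w_\mu(X)=\prod_i\Sigma\big((x_i-\mu_i)/H\big).$$
This is the degree to which "$X$ is at least $\mu$". Let $\pi_\mu$ be the nearest-point projection onto the box $K_\mu=K\cap(\mu+[-H,H]^N)$.

**Proposition 2:** Let $s>1$, $N\ge1$, and let $H$ be small. For every $f\in F_1^s$ there are polynomials $P_\mu$ of degree at most $r$, positive and nondecreasing on $K_\mu$, such that
$$A(X)=\max_\mu\, w_\mu(X)P_\mu(\pi_\mu X)-2$$
belongs to $S_1$ and satisfies $\|f-A\|\le CH^s$.

**Proof:** See Appendix.

This elementary construction is in the spirit of monotonic networks [15] and of "at least" rule bases [16]. It has fixed antecedents and $O(H^{-N})$ coefficients. Together with Theorem 2, it separates max-combined from additive systems by a power of the number of coefficients, for $s>2$ and large $N$.

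**Remark 1:** The order two also appears in Korovkin's saturation theorem for positive linear operators. That limitation concerns a fitting procedure, and nonlinear fitting overcomes it in one variable. Theorems 1 and 2 concern the best admissible model, however it is found.

**Remark 2:** The losses come from targets near the boundary of $S_q$. For a fixed target with strictly positive partial derivatives, or with positive definite Hessian, the unrestricted systems of Proposition 1 eventually have the required shape. This does not happen uniformly over such targets.

## IV. SOME APPLICATIONS

**Example 1) Production Economics:** Take three inputs, $s=11$ and $q=2$, so that $\kappa_4=5/3$. Fix $\gamma>28/3$. If $f$ is a convex target from Theorem 1, then $C'+C\sum_ix_i-f$ is positive, increasing and concave for suitable constants. Changing signs and adding bounded affine functions preserve (2), so the theorem applies to this production function.

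Unrestricted grid systems approximate it with error $O(H^{11})$, and its marginal productivities with error $O(H^{10})$. Concave systems of resolution $H$ have error at least $H^\gamma$ infinitely often. Their marginal productivities then have error at least $cH^\gamma$, because an accurate gradient gives an accurate function after a constant is adjusted. Thus a correct curvature restriction can lower the order of accuracy of the first derivatives as well.

**Example 2) Restricted Series Estimation:** An estimator with values in $V\cap S_q$ has uniform error at least $E_q(f,V)$, whatever the sample size. Under the conditions above, the usual bias bound $O(m^{-s/N})$ therefore cannot be assumed uniformly over $F_q^s$. One alternative is to fit without restrictions and then take the monotone or convex envelope. Neither operation increases the uniform distance to a target of that shape. However, the result generally leaves the class of models that was fitted.

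## V. CONCLUDING REMARKS

Linear models can impose monotonicity or convexity in every dimension without losing a power when $1<s\le2$, and they cannot when $s>2$. For regular models and very smooth targets, almost the whole loss of the obvious repair is unavoidable with only three inputs.

Three questions remain. First, the exact exponent has not been determined; for $s\ge10$ our bounds on the loss in Theorem 1 and in the Corollary differ by $q^2/(s-1+q)$. Second, we have no lower bound for two inputs, and Theorem 2 is informative only in high dimension. Third, our lower bounds do not cover additive systems whose antecedents are both tuned to the target and arbitrarily sharp.

## APPENDIX

Both theorems follow from one construction. A monotone or convex function cannot oscillate along a line on which it is nearly constant. We use this to force an oscillatory coefficient of the approximant nearly to vanish at several almost collinear points. Accuracy forces the same coefficient to have a large slope across those points. Only a function with fine structure can do both. The sensitivity of interpolation to almost collinear nodes is familiar from the Whitney extension problem [4].

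Fix $q$, an integer $k>s$, and one of two designs:
$$(d,p)=(4,1)\ \text{ with }s>4,\qquad\text{or}\qquad(d,p)=(2,k+1)\ \text{ with }s>2.$$
Put $\kappa=\kappa_d$ and assume $n=N-p\ge2$. Write $X=(t,y)$, with $t\in[-1,1]^p$ and $y\in[-1,1]^n$.

For small $h$, let $L$ be the largest multiple of $4\pi$ with $L^q\le h^{-\kappa}$. Set
$$\Lambda=L^q,\qquad \ell=h\Lambda^{-1/k},\qquad\eta=h/\Lambda,\qquad a=\ell^s.$$
Then $\Lambda\asymp h^{-\kappa}$, $\eta\le\ell\le h$, and $Lh\to0$. By (3), $h^{s-d}\Lambda^3\le1$ and $h^{s-1}L^{s-1+q}\le1$. Hence
$$a\Lambda\le\ell^{d-2}\eta^2,\qquad aL^{s-1}\le\eta,\qquad h^s\le a\Lambda\asymp h^{s-\kappa(1-s/k)}.\tag{4}$$

Let $\omega_0$ be the convolution of the uniform density on $[-\frac14,\frac14]$ with a fixed even $C^\infty$ probability density supported in $(-\frac14,\frac14)$. Its Fourier transform vanishes at $L$ and $2L$. Put $e(t)=\cos(L\sum_it_i)$ if $q=1$, and $e(t)=\sin(L\sum_it_i)$ if $q=2$. Define
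$$\Gamma A(y)=2\int A(t,y)\,e(t)\prod_i\omega_0(t_i)\,dt.$$
Then $\Gamma1=0$ and $\Gamma e=1$. By parity, $\Gamma(t_i^q)=0$.

For $l=0,\dots,k$, let
$$u_l=l+1,\qquad v_l=1/u_l,\qquad \lambda_l=(k+1)(-1)^l\tbinom kl.$$
These numbers satisfy
$$\sum_l\lambda_lu_l^j=0\quad(0\le j<k),\qquad\sum_l\lambda_lv_l=1.\tag{5}$$
Given an orthonormal basis $O=(o_1,\dots,o_n)$ and a point $y^*$, define
$$\sigma_{y^*}(G)=\sum_l\lambda_l\,G(y^*+\ell u_lo_1+\eta v_lo_2).$$
For small $h$, these points lie in the ball $B(y^*,h)$.

A *mollifier* $M$ is convolution in $y$ with $h^{-n}\rho(\cdot/h)$. Here $\rho$ is a fixed radial $C^\infty$ function of integral one, supported in $B(0,2)$. It need not be positive.

**Proposition A:** Fix $\rho$, and fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ supported in $(-1,1)^n$. There are $c_0,C_0,h_0>0$ with the following property. For every $h<h_0$, every $y^0\in[-1,1]^n$ and every $O$, there is a $C^\infty$ function $f\in S_q$ such that:

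1. $\|f\|_s\le C_0$, and $f(t,y)$ does not depend on $t$ when $\chi(y)=0$.
2. Let $y^*-y^0$ be orthogonal to $o_1$ and $o_2$, and let $\chi=1$ on $B(y^*,3h)$. Suppose that $A\in S_q$ and some function $f_0$ of $y$ alone satisfy $|A-f-f_0|\le c_0a\Lambda$ on $[-1,1]^p\times B(y^*,3h)$. Then
$$\sigma_{y^*}\big((M-I)\Gamma A\big)\ge a/2.\tag{6}$$

**Proof:**

1) *Oscillation of restricted functions.* Let $G$ be nondecreasing ($q=1$) or convex ($q=2$) on $[-1,1]$, and let it stay within $\delta$ of a constant. Then, for every phase $\tau_0$,
$$\Big|\int G(\tau)\cos(L\tau+\tau_0)\,\omega_0(\tau)\,d\tau\Big|\le C_1\delta/\Lambda,\tag{7}$$
where $C_1$ depends only on $\omega_0$.

Indeed, constants contribute zero, so we may assume $|G|\le\delta$. If $q=1$, the measure $G'$ has mass at most $2\delta$. If $q=2$, then on $(-\frac12,\frac12)$ we have $|G'|\le4\delta$, and $G''$ has mass at most $8\delta$. In both cases the measure $(G\omega_0)^{(q)}$ has total variation at most $C\delta$. Integrating by parts $q$ times gives (7).

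Fix $\varepsilon\in(0,1)$ so that
$$6\varepsilon C_1(p+1)\sum_l|\lambda_l|\le\tfrac14.\tag{8}$$

2) *A polynomial inequality.* Let $g(u)=u/(u^2+\varepsilon^2)$. We construct polynomials $Q_1,\dots,Q_p$ in $(u,v)$, of total degree at most $d$ and of degree at most two in $v$, such that
$$Q_i(u,v)\ge\max\{\varepsilon,|v-g(u)|\}\ \text{ on }\mathbb R^2,\qquad\min_iQ_i(u_l,v_l)\le3\varepsilon\ \text{ for each }l.\tag{9}$$

Put $w=uv-1$ and $\theta=1-ug(u)=\varepsilon^2/(u^2+\varepsilon^2)$. Then
$$v-g(u)=g(u)w+\theta uv^2-\theta vw.$$
We have $|g|\le1/(2\varepsilon)$, $|\theta u|\le\varepsilon/2$ and $0<\theta\le1$. The arithmetic–geometric mean inequality therefore gives
$$|v-g(u)|\le\varepsilon(1+v^2)+\varepsilon^{-3}(uv-1)^2.\tag{10}$$
For $d=4$, let $Q_1$ be the right side of (10).

For $d=2$, note that $|v_l-g(u_l)|\le2\varepsilon$ by (10), and that $v-g(u)$ has Lipschitz constant at most $2\varepsilon^{-2}$. Hence (9) holds with
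$$Q_{l+1}=3\varepsilon+\varepsilon^{-5}\big[(u-u_l)^2+(v-v_l)^2\big],\qquad l=0,\dots,k.$$

3) *The target and its smoothness.* From now on,
$$u=o_1\cdot(y-y^0)/\ell,\qquad v=o_2\cdot(y-y^0)/\eta.$$
Fix a compactly supported $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ equal to one on $[-1,1]$. Define
$$\psi(y)=a\,(v-g(u))\,\zeta(L\eta v),\qquad R_i(y)=a\Lambda\,Q_i(u,v),$$
$$\varphi(t,y)=\chi(y)^2\Big[p\sum_{i=1}^pt_i^qR_i(y)+\psi(y)e(t)\Big],\qquad f=\varphi+C_2\sum_{j=1}^n(y_j+2)^2.$$
The constant $C_2$ is chosen in step 4. By (9),
$$\Lambda|\psi|\le R_i,\qquad \varepsilon a\Lambda\le R_i.\tag{11}$$

By the first inequality in (4), each $R_i$ has uniformly bounded coefficients as a polynomial in $y$.

For the term $\psi e$ we use a standard interpolation fact. If $\lambda\ge1$ and the derivatives of order $j$ of a function are $O(\lambda^{j-s})$ for $0\le j\le\lceil s\rceil$, then its norm $\|\cdot\|_s$ is $O(1)$. By (4), the derivatives of order $j$ of $av\zeta(L\eta v)e(t)$ are $O(a\eta^{-1}L^{j-1})=O(L^{j-s})$. Those of $ag(u)\zeta(L\eta v)e(t)$ are $O(\ell^{s-j})$, since $L\le1/\ell$.

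Therefore $\|\varphi\|_s\le C$, uniformly in $h$, $y^0$ and $O$.

4) *The shape of the target.* If $q=1$, then (11) gives
$$\partial_{t_i}\varphi\ge\chi^2(pR_i-L|\psi|)\ge0.$$
The derivatives of $\varphi$ in $y$ are bounded, so $f\in S_1$ when $C_2$ is large.

Let $q=2$. We first claim that
$$|\nabla_y\partial_{t_i}\varphi|\le C\chi\sqrt{R_i}.\tag{12}$$
The function $\chi^2R_i$ is nonnegative on $\mathbb R^n$ and has uniformly bounded second derivatives. Glaeser's inequality [6] states that $|\nabla G|^2\le2G\sup\|D^2G\|$ for nonnegative $G\in C^2(\mathbb R^n)$. Thus $|\nabla(\chi^2R_i)|\le C\chi\sqrt{R_i}$.

Next, $|\psi|\le C$ and $|\nabla\psi|\le Ca/\eta$. Also $a\le\eta^2$ by (4). Since $L^2=\Lambda$, it follows from (11) that
$$L^2\psi^2\le CR_i,\qquad L^2|\nabla\psi|^2\le Ca\Lambda\cdot a\eta^{-2}\le CR_i.$$
So $L|\nabla(\chi^2\psi)|\le C\chi\sqrt{R_i}$, which proves (12).

Now use (11), (12) and $(\sum\tau_i)^2\le p\sum\tau_i^2$. The second derivative of $\varphi$ in a direction $(\tau,\xi)$ is at least
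$$\sum_i\chi^2R_i\tau_i^2-C\sum_i\chi\sqrt{R_i}\,|\tau_i|\,|\xi|-C|\xi|^2\ \ge\ -C'|\xi|^2.$$
Hence $f$ is convex when $C_2$ is large. This proves assertion 1.

5) *The coefficient is small at the nodes.* Let $A$ be as in assertion 2, and put $E=c_0a\Lambda$. Fix $y\in B(y^*,3h)$ and an index $i$. As a function of $t_i$, with all other variables fixed, $A$ stays within $(p+1)R_i(y)+E$ of a constant. By (7),
$$|\Gamma A(y)|\le2C_1\big[(p+1)R_i(y)+E\big]/\Lambda.$$
At each node we choose the index $i$ provided by (9). With (8), this gives
$$|\sigma_{y^*}(\Gamma A)|\le a/4+CE/\Lambda.\tag{13}$$

6) *Its mollification is not small.* On $B(y^*,3h)$ we have $\chi=1$ and, for small $h$, $\zeta(L\eta v)=1$. Therefore $\Gamma f=a(v-g(u))$ there. The function $G=\Gamma A-av$ thus satisfies $|G|\le C(E+a)$ on that ball.

On $B(y^*,h)$, the derivatives of order $j$ of $MG$ are at most $C(E+a)h^{-j}$. Move each node to the line $y^*+\mathbb Ro_1$, which displaces it by at most $\eta$. Then apply Taylor's formula on that line, together with (5). We obtain
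$$|\sigma_{y^*}(MG)|\le C(E+a)\big[\eta/h+(\ell/h)^k\big]\le C(E+a)/\Lambda.$$
The mollifier preserves affine functions, and $\sigma_{y^*}(v)=1$ by (5). Consequently,
$$\sigma_{y^*}(M\Gamma A)\ge a-C(E+a)/\Lambda.$$
Together with (13), this proves (6) when $c_0$ and $h_0$ are small. Q.E.D.

Below we use kernels $\rho$ supported in $B(0,1)$ whose moments of orders $1,\dots,J$ vanish. For any $J$, such a kernel is a finite linear combination of dilates of one radial bump. In case (a) of either theorem we use the design $(4,1)$, with $k$ so large that $s-\kappa(1-s/k)<\gamma$. In case (b) we use the design $(2,k+1)$.

**Proof of Theorem 1:** Choose $\delta>0$ with $(1+\delta)[s-\kappa(1-s/k)]<\gamma$, and let $h=H^{1+\delta}$. Choose $J$ with $\delta J>\beta+(1+\delta)(s+\kappa)$.

Let $y^0$ be the center of a grid cell contained in $(-\frac12,\frac12)^n$, and let $O$ be the standard basis. For small $H$, the ball $B(y^0,3h)$ lies inside that cell. Taylor's formula and (2) give, uniformly over $A\in\mathcal G_H$,
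$$\big|\sigma_{y^0}((M-I)\Gamma A)\big|\le CH^{-\beta}(h/H)^J=o(a),\tag{14}$$
because $a\ge h^{s+\kappa}$.

Take cutoffs $\chi_1,\chi_2,\dots$ with disjoint supports in $(-\frac12,\frac12)^n$, each equal to one on a ball $U_j$. Let $c_{0j}$ and $C_{0j}$ be their constants in Proposition A, and put $b_j=2^{-j}/C_{0j}$.

For each $j$, choose $H_j\le1/j$ so small that Proposition A applies and, at the corresponding scales:

- $U_j$ contains a grid cell, whose center we call $y_j^0$;
- the bound in (14) is less than $b_ja/2$;
- $b_jc_{0j}a\Lambda>H_j^\gamma$, which is possible by (4).

Let $f_j$ be the target given by Proposition A for these data, and put $f=\sum_jb_jf_j$. Then $f\in F_q^s$. On $[-1,1]^p\times U_j$, the difference $f-b_jf_j$ depends on $y$ alone.

Suppose that $A\in\mathcal G_{H_j}\cap S_q$ and $\|A-f\|\le H_j^\gamma$. Then (6) applies to $A/b_j$ with $y^*=y_j^0$, and it contradicts (14). Q.E.D.

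**Proof of Theorem 2:** The hypotheses give $n-2-2\kappa>0$. Take $J\ge\max\{n,s\}$, and take $\chi=1$ on $B(0,\frac34)$. The operator $M'=2M-M^2$ is also a mollifier, and $I-M'=(I-M)^2$. We apply Proposition A with $M'$.

Let $\dim V\le m$, and suppose that for some small $h$,
$$\sup_{f\in F_q^s}E_q(f,V)<c_0a\Lambda/C_0.\tag{15}$$
We show that this forces $m\ge c_1h^{-(n-2-2\kappa)}$.

1) *An auxiliary space.* Let $V'$ consist of the functions $\Phi=(I-M)\Gamma A$, $A\in V$, restricted to $B(0,\frac12)$ and extended by zero. They are continuous on that ball. We regard $V'$ as a subspace of $L^2(\mathbb R^n)$ of dimension at most $m$.

Fix a smooth probability density $\vartheta$ on $\mathbb R^{n-2}$, supported in the ball of radius $\frac18$. Define the linear functionals
$$\Theta_{O,y^0}(\Phi)=\int\sigma_{y^0+z_3o_3+\dots+z_no_n}\big((I-M)\Phi\big)\,\vartheta(z)\,dz.$$
For $|y^0|\le\frac18$ and small $h$, they use only values of $\Phi$ inside $B(0,\frac12)$.

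2) *Each functional is large on $V'$.* Fix $O$ and $|y^0|\le\frac18$, and let $f$ be the corresponding target. By (15) and homogeneity, some $A\in V\cap S_q$ satisfies $\|A-f\|\le c_0a\Lambda$. For the associated $\Phi$, (6) gives $|\Theta_{O,y^0}(\Phi)|\ge a/2$.

On $B(0,\frac12)$, the vanishing moments and (4) give
$$|\Phi|\le|(I-M)\Gamma(A-f)|+|(I-M)\Gamma f|\le Ca\Lambda+Ch^s\le Ca\Lambda.$$
Let $(\Phi_j)$ be an orthonormal basis of $V'$. By the Cauchy–Schwarz inequality,
$$\sum_j|\Theta_{O,y^0}(\Phi_j)|^2\ge c\Lambda^{-2}.\tag{16}$$

3) *The functionals are small on average.* For fixed $O$, the map sending $\Phi$ to the function $y^0\mapsto\Theta_{O,y^0}(\Phi)$ is a Fourier multiplier. The modulus of its symbol is at most
$$C\,|1-\hat\rho(h\xi)|\;|\hat\vartheta(\xi\cdot o_3,\dots,\xi\cdot o_n)|.$$

Let $O$ have the Haar distribution. Then $(\xi\cdot o_1,\dots,\xi\cdot o_n)$ is uniform on the sphere of radius $|\xi|$. By Archimedes' projection theorem, its last $n-2$ coordinates are uniform on the ball of that radius in $\mathbb R^{n-2}$. So the mean of $|\hat\vartheta|^2$ is at most $C|\xi|^{-(n-2)}$.

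The vanishing moments also give
$$|1-\hat\rho(h\xi)|^2\le C\min\{1,(h|\xi|)^{2J}\}\le C(h|\xi|)^{n-2}.$$
By Plancherel's theorem,
$$\iint|\Theta_{O,y^0}(\Phi)|^2\,dy^0\,dO\le Ch^{n-2}\|\Phi\|_{L^2}^2.\tag{17}$$

4) *Conclusion.* Integrate (16) over $O$ and over $|y^0|\le\frac18$, and apply (17) to each $\Phi_j$. This gives $c\Lambda^{-2}\le Cmh^{n-2}$, and hence $m\ge c_1h^{-(n-2-2\kappa)}$.

For large $m$, define $h$ by $c_1h^{-(n-2-2\kappa)}=2m$. Then (15) fails for every $V$. By (4),
$$W_q(m)\ge c\,m^{-[s-\kappa(1-s/k)]/(n-2-2\kappa)}.$$
Since $W_q$ is nonincreasing, the bound extends to all $m$ after $c$ is reduced. Finally, $n=N-1$ in case (a) and $n=N-k-1$ in case (b). Q.E.D.

**Proof of Proposition 1:**

1) *The case $s>2$.* Let $T$ be $C^\infty$, positive on $(-1,1)$ and zero elsewhere. Use product rules of width $H$ centered at the points $\mu\in H\mathbb Z^N\cap K$. Their normalized strengths $\bar w_\mu$ have bounded overlap and satisfy $|D^\alpha\bar w_\mu|\le C_\alpha H^{-|\alpha|}$.

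Let $B_\mu$ be the Taylor polynomial of $f$ of degree $r$ at $\mu$. Applying Leibniz's rule to $A-f=\sum\bar w_\mu(B_\mu-f)$ gives the derivative bounds. Adding $CH^{s-q}\sum_i(x_i+2)^2$ to every consequent then places $A$ in $S_q$.

2) *The case $1<s\le2$, $q=1$.* We use the classical method of bell-shaped kernels (see [1]). For $|\theta|\le\pi$, put
$$k_\nu(\theta)=\int_{|\theta|}^\pi\sin\tau\,\Big(\frac{\sin(\nu\tau/2)}{\sin(\tau/2)}\Big)^6d\tau.$$
This is an even nonnegative trigonometric polynomial of degree at most $3\nu$, nonincreasing on $[0,\pi]$. Its integral is at least $c\nu^3$, and its second moment is at most $C\nu$. Normalize it to have integral one.

Convolve $f(\cos\theta_1,\dots,\cos\theta_N)$ with this kernel in each variable. The result is an algebraic polynomial in the cosines, of degree $O(\nu)$. By evenness and Taylor's formula, its error is $O(\nu^{-s})$.

On the circle, the convolution of two even functions that are nonincreasing on $[0,\pi]$ has the same two properties. This is seen by decomposing them into indicators of centered arcs. Positivity of the kernel preserves monotonicity in the other variables. Hence the polynomial lies in $S_1$.

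3) *The case $1<s\le2$, $q=2$.* Let $T_Z$ be the tangent affine function of $f$ at $Z$. Then $F=\sup_{Z\in K}T_Z$ is a convex Lipschitz extension of $f$ to $\mathbb R^N$. We claim that, for $X\in K$ and $\xi\ne0$,
$$0\le(F-T_X)(X+\xi)\le C|\xi|^s\log(2+1/|\xi|).\tag{18}$$
Only the upper bound for $\delta=|\xi|\le\frac16$ requires proof.

Fix $Z\in K$ and put $Z_j=X+2^{-j}(Z-X)$. For a given $j$, let $\xi'_i=-\delta$ if the $i$th coordinate of $Z_j+Z_{j+1}$ is nonnegative, and $\xi_i'=\delta$ otherwise. The coordinates of $Z_j$ and $Z_{j+1}$ differ by at most one. Therefore the points
$$X'=Z_{j+1}+\xi',\qquad X''=Z_j+2\xi'-\xi$$
lie in $K$. Since $X+\xi=2X'-X''$ and tangent functions lie below $f$,
$$(T_{Z_j}-T_{Z_{j+1}})(X+\xi)\le2(f-T_{Z_{j+1}})(X')+(f-T_{Z_j})(X'')\le C\delta^s.$$
For $j=\lceil\log_2(1/\delta)\rceil$ we have $|Z_j-X|\le C\delta$, and so $(T_{Z_j}-T_X)(X+\xi)\le C\delta^s$. Summing these inequalities and taking the supremum over $Z$ proves (18).

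Now convolve $F$, at scale $1/\nu$, with an even nonnegative Schwartz kernel of integral one whose Fourier transform is supported in the unit ball. The result $G$ is convex. By (18), $\|G-f\|\le C\nu^{-s}\log\nu$.

Bernstein's inequality gives $|D^\alpha G|\le C\nu^{|\alpha|-1}$ for $|\alpha|\ge1$, with $C$ independent of $\alpha$. Thus the Taylor polynomial of $G$ at the origin, of degree $6N\nu+1$, approximates $G$ in $C^2(K)$ within $C\nu2^{-\nu}$. Adding $C'\nu2^{-\nu}|X|^2$ makes it convex.

In steps 2 and 3, rescaling $\nu$ by a constant factor gives the stated degree. Q.E.D.

**Proof of Proposition 2:** Let $P_\mu$ be the Taylor polynomial of $f+2$ of degree $r$ at $\mu$, plus $CH^{s-1}\sum_i(x_i-\mu_i)$. For large $C$ it is nondecreasing on $K_\mu$. It differs from $f+2$ by at most $C'H^s$ there, so it is positive when $H$ is small.

Each term in the maximum is a product of nonnegative nondecreasing functions. Hence $A\in S_1$.

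If $w_\mu(X)>0$, then $\pi_\mu X\le X$ coordinatewise. The corresponding term is therefore at most $f(X)+2+C'H^s$. On the other hand, every $X\in K$ lies in some cell $\mu+[0,H]^N$. For that $\mu$ we have $w_\mu(X)=1$ and $\pi_\mu X=X$, so the term is at least $f(X)+2-C'H^s$. Q.E.D.
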